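# Contextual Linear Bandits with Parameter Noise: When Does the Dimension Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with parameter noise in which the mean parameter depends on a context through one of $N$ known models, and the action set is the unit ball of a norm on $\mathbb R^d$. The standard regret bound is $O(\sqrt{dT\log N})$, and we determine what should replace the factor $d$. For every norm, an explicit geometric quantity gives the minimax regret up to logarithmic factors once $T/\log N$ and $N$ are polynomially large. For $\ell_p$ balls we find the rate at every horizon. On the Euclidean ball it is $\Theta(\sqrt{T\log N})$ in every dimension, as under full information, and for $2<p<\infty$ it is at most of order $T^{1-1/p}\log^{1/p}N$. In general, a family of norm balls admits dimension-free regret if and only if the dual spaces embed uniformly into $L_q$ for some $q\in(1,2)$. All upper bounds hold against an adversary, and all lower bounds use i.i.d. parameter noise.

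## 1 Introduction

In applications of linear bandits such as recommendation (Li et al., 2010), the learner sees some information about a user, chooses an action $a_t\in\mathcal A\subseteq\mathbb R^d$, and observes a single reward. In the *additive noise* model, this reward is a linear function of $a_t$ plus a scalar error. In the *parameter noise* model (Lattimore and Szepesvári, 2020, Chapter 29), it is exactly $a_t^\top\theta_t$ for a random vector $\theta_t$.

Ezer, Peled-Cohen and Mansour (2026) studied the second model without contexts. They stress that the realized reward is linear, and that the action therefore controls the size of the noise. On $\ell_p$ balls with $p\le2$ they obtain variance-dependent forms of the rate $\sqrt{dT}$, whereas additive noise forces $d\sqrt T$ on the Euclidean ball. For $p>2$ the worst-case rate returns to $d\sqrt T$. This raises the question of how much parameter noise helps on a general action set, and which property of the set is responsible.

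In these rates the dimension plays two roles. It measures the number of hypotheses, and it measures the cost of testing them from scalar feedback. The contextual problem separates the two. With $N$ candidate models the standard bound is $O(\sqrt{dT\log N})$ (Bubeck et al., 2012), against $O(\sqrt{T\log N})$ under full information. With additive noise the factor $d$ is necessary even on the Euclidean ball, since the $\Omega(d\sqrt T)$ lower bound uses only $2^d$ parameters.

With parameter noise this factor can vanish. Playing a random unit vector shrinks the difference between two hypotheses by $\sqrt d$, but it shrinks the noise by the same amount. We determine how far this effect reaches.

### Our Contributions

Write $n=T/\log N$. The results are summarized in Table 1.

(i) **Every norm ball.** A log-determinant $\Gamma$, which compares the nearly optimal actions with an inscribed ellipsoid, replaces $d$ in the regret bound. The bound is tight up to logarithmic factors for every norm when $n\gtrsim d^5\log(2d)$. In this range i.i.d. parameter noise is as hard as an adaptive adversary (Theorem 4.1).

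(ii) **$\ell_p$ balls at every horizon.** The Euclidean ball has regret $\Theta(\sqrt{T\log N})$, so the $d$ in its context-free rate $\sqrt{dT}$ only counts hypotheses. The regret has a dimension-free bound for $2\le p<\infty$, and has none for $p<2$. This reverses the context-free ordering of the two ranges (Theorem 4.3).

(iii) **A characterization of dimension-free regret.** It is attainable exactly when the dual spaces embed uniformly into some $L_q$ with $1<q<2$. Whenever it is attainable, it is attainable at a polynomial rate and against an adversary (Theorem 4.4).

**Table 1.** Summary of results. The lower bounds assume $N\ge Cd^8\log^2(dT)$. To our knowledge, the best previous upper bound in every row is $O(\sqrt{dT\log N})$.

| Action set | Range | Minimax regret | Theorem |
|---|---|---|---|
| Any norm ball | $n\gtrsim d^5\log(2d)$ | $\widetilde\Theta\big(\inf_\gamma\{\gamma T+\sqrt{\Gamma(\gamma)T\log N}\}\big)$ | 4.1 |
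| $\ell_2$ | all $d,n$ | $\Theta(\sqrt{T\log N})$ | 3.2, 4.1 |
| $\ell_p$, $p<2$ | all $d,n$ | $\widetilde\Theta(\min\{T,\,d^{1/p-1/2}\sqrt{T\log N}\})$ | 4.3 |
| $\ell_p$, $2<p<\infty$ | $d\ge n^{1-1/p}$ | $\widetilde\Theta(T^{1-1/p}\log^{1/p}N)$ | 4.3 |
| | intermediate $d$ | $\widetilde\Theta\big(T(d^{1-2/p}/n)^{p/(3p-2)}\big)$ | 4.3 |
| | $d\le n^{(p-2)/(p+2)}$ | $\widetilde\Theta(\sqrt{dT\log N})$ | 4.3 |

### 1.1 Previous Work

**Linear bandits with experts.** Bubeck et al. (2012) extended the guarantee of EXP4 (Auer et al., 2002) to $O(\sqrt{dT\log N})$ for arbitrary action sets. Foster and Rakhlin (2020) and Zhu et al. (2022) obtained the same dependence on $d$ with regression oracles. Lattimore and György (2021) and Foster et al. (2022) bound regret in general decision problems by variational quantities that trade regret against information. Our lower bounds use such a tradeoff, and the main work is to evaluate it geometrically.

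**Geometry of the action set.** Without contexts, regret $\widetilde O(\sqrt{dT})$ is known on the Euclidean ball (Bubeck et al., 2012), on $\ell_p$ balls with $p\le2$ (Bubeck et al., 2018), and on certain strongly convex sets (Kerdreux et al., 2021). Mayo (2026) proved a high-probability version on the ball, controlling the variance of each comparison by its squared distance from the leader. Shamir (2015) showed that flat faces can force $d\sqrt T$. He noted that the price of bandit information (Dani et al., 2007) had not been characterized for general domains. Theorem 4.1 answers the $N$-expert version of this question for norm balls.

We borrow two devices from this literature. Exploring with probability proportional to the distance from the boundary is due to Abernethy and Rakhlin (2009) and Bubeck et al. (2012). Placing noise along the mean reward direction in a lower bound is due to Shamir (2015) and Bubeck et al. (2018).

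**Sketching.** Stable random projections were introduced as sketches by Indyk (2006). Andoni et al. (2015) proved that constant-size sketches for a norm are equivalent to embeddings into $L_{1-\varepsilon}$. Theorem 4.4 is a statement of the same kind for bandits, although its proof does not use theirs.

## 2 Preliminaries

**Learning model.** Let $\mathcal A$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$, and let $\mathcal B$ be the unit ball of the dual norm $\|\cdot\|_*$. The learner knows $N\ge2$ models $f_1,\dots,f_N$ that map contexts to $\mathcal B$. For $t=1,\dots,T$:

- A pair $(x_t,\theta_t)$ is drawn from a fixed unknown distribution, independently of the past.
- The learner sees the context $x_t$ and chooses $a_t\in\mathcal A$.
- The learner receives $X_t=a_t^\top\theta_t$.

We assume that $\theta_t\in\mathcal B$ and that $\mathbb E[\theta_t\mid x_t]=f_{j^\star}(x_t)$ for some $j^\star$. Model $j$ acts as an expert that recommends $a_{t,j}\in\arg\max_{a\in\mathcal A}a^\top f_j(x_t)$. The regret is
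$$\max_{j\le N}\ \mathbb E\sum_{t=1}^T(a_{t,j}-a_t)^\top\theta_t .$$
Let $\mathcal R^{\rm par}=\mathcal R^{\rm par}(\mathcal A,T,N)$ be the minimax regret for the worst class of $N$ models. In the *adversarial* model, the recommendations $a_{t,j}\in\mathcal A$ and the vector $\theta_t\in\mathcal B$ may depend arbitrarily on earlier rounds, and the learner sees the recommendations before acting. Its minimax regret satisfies $\mathcal R^{\rm adv}\ge\mathcal R^{\rm par}$.

**Notations.** We assume $n=T/\log N\ge2$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on their subscripts. Tildes hide powers of $\log(dn)$ and constants depending on $p$. We write $\operatorname{clip}$ for projection onto $[-1,1]$, and $\psi(z)=\min\{z^2,|z|\}$.

**Ellipsoids and designs.** Let
$$\mathcal H=\{H\succ0:\ \theta^\top H\theta\le1\text{ for all }\theta\in\mathcal B\}.$$
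These are the matrices whose ellipsoids $\{a:a^\top H^{-1}a\le1\}$ lie in $\mathcal A$. The Banach–Mazur distance from $\mathcal A$ to the Euclidean ball is given by $d_{\rm BM}^2=\min_{H\in\mathcal H}\max_{a\in\mathcal A}a^\top H^{-1}a$. It satisfies $d_{\rm BM}\le\sqrt d$ (John, 1948), and equals $d^{|1/2-1/p|}$ for the $\ell_p$ ball. By Kiefer and Wolfowitz (1960), some $\Sigma\in\operatorname{conv}\{vv^\top:v\in\mathcal B\}$ satisfies $v^\top\Sigma^{-1}v\le d$ on $\mathcal B$.

**The complexity measure.** For $\|\phi\|_*=1$, let $\delta(a)=1-a^\top\phi\in[0,2]$ be the gap of $a$ when the mean reward is $\phi$. For $\gamma\in(0,1]$ define
$$\mathcal V_{\phi,\gamma}=\operatorname{conv}\Big\{\frac{aa^\top}{\gamma+\delta(a)}:a\in\mathcal A\Big\},\qquad 
\Gamma(\gamma)=\sup_{\|\phi\|_*=1}\ \inf_{H\in\mathcal H}\ \max_{V\in\mathcal V_{\phi,\gamma}}\log\det(I+H^{-1}V),$$
and
$$\rho(\mathcal A,n)=\inf_{\gamma\in(0,1]}\Big\{\gamma+\sqrt{\Gamma(\gamma)/n}\Big\}.$$
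Thus $\Gamma$ is an information gain in the sense of Srinivas et al. (2010), with actions weighted by their inverse gaps and the best inscribed ellipsoid as regularizer. Lemma A.1 shows that $d_{\rm BM}^2/6\le\Gamma(\gamma)\le d\log(1+1/\gamma)$.

**Uniform convexity.** For $r\ge 2$, the ball is *$r$-uniformly convex* with constant $\alpha>0$ if $\|(a+a')/2\|\le1-\alpha\|a-a'\|^r$ for all $a,a'\in\mathcal A$. For $1<p<\infty$, the $\ell_p$ ball has this property with $r=\max\{p,2\}$ and $\alpha$ depending only on $p$ (see Ball et al., 1994).

**Stable laws.** For $q\in(1,2)$, let $Z_q$ have characteristic function $e^{-|\omega|^q}$. It satisfies $\mathbb P(|Z_q|>z)\le C_qz^{-q}$, and the logarithm of its density is $C_q$-Lipschitz (Zolotarev, 1986). The dual space *embeds into $L_q$ with distortion $D$* if a linear map $J$ satisfies $\|\theta\|_*/D\le\|J\theta\|_{L_q}\le\|\theta\|_*$ for all $\theta$. In that case there is a symmetric random vector $U$ such that $U^\top\theta$ is distributed as $\|J\theta\|_{L_q}Z_q$ for every $\theta$ (Ledoux and Talagrand, 1991, Chapter 5).

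## 3 Algorithms and Proof Sketches

Both of our algorithms follow the template in Algorithm 1, and differ only in their probes and estimates. Complete proofs are in Appendices A and B.

> **Algorithm 1: PEW - Probing Exponential Weights**
>
> **Require:** $\eta,\gamma\in(0,1]$. Start with uniform weights $w$ on the experts. In each round $t$:
>
> 1. Set $\bar a=\sum_jw_ja_{t,j}$, $\ b_j=a_{t,j}-\bar a$, and $g=\gamma+1-\|\bar a\|$.
> 2. Do one of the following.
>    - *Follow*, with probability $1/2$: draw $j\sim w$ and play $a_{t,j}$.
>    - *Probe*, with probability $g/4$: draw a symmetric random vector $U$ and play $U/\|U\|$. This reveals $U^\top\theta_t$.
>    - *Compensate*, with probability $(2-g)/4$: play $\frac{2-\gamma}{2-g}\,\bar a$.
> 3. Compute estimates $\xi_j$ of $b_j^\top\theta_t$.
> 4. Multiply $w_j$ by $\exp\big(\operatorname{clip}(\eta\xi_j)+\min\{v_j,3\}\big)$ and normalize. The bonuses $v_j\ge0$ are fixed before step 2.

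Clipping is standard for heavy-tailed rewards (Bubeck et al., 2013). The bonus, in the spirit of Auer et al. (2002), offsets the bias that clipping causes. Let $\mathbb E_t$ denote expectation over step 2 alone.

**Lemma 3.1.** *Suppose that in every round $\mathbb E_t\xi_j=b_j^\top\theta_t$ and $\mathbb E_t\psi(\eta\xi_j)\le v_j$ for all $j$, and that $\sum_jw_jv_j\le\bar v$. Then the adversarial regret of PEW is at most $\gamma T/4+(\log N+34T\bar v)/\eta$.*

### 3.1 G-PEW

G-PEW uses Gaussian probes. Let $S=\sum_jw_ja_{t,j}a_{t,j}^\top$. Choose $H\in\mathcal H$ to minimize, within a factor of two,
$$Q(H)=\sum_jw_j\,b_j^\top(S+gH)^{-1}b_j .$$
Put $M=S+gH$, $\ U\sim\mathcal N(0,H)$ and $v_j=12\eta^2b_j^\top M^{-1}b_j$. The estimates are
$$\xi_j=\begin{cases}2\,(b_j^\top M^{-1}a_t)\,X_t&\text{after following,}\\ 4\,(b_j^\top M^{-1}U)\,U^\top\theta_t&\text{after probing,}\\ 0&\text{otherwise.}\end{cases}$$

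**Theorem 3.2.** *With suitable $\eta$ and $\gamma$, G-PEW attains each of the following bounds on the adversarial regret:*

*(a) $CT\rho(\mathcal A,n)$;*

*(b) $C\sqrt{dT\log N}$;*

*(c) $C_{r,\alpha}\,T\,(d_{\rm BM}^2/n)^{r/(3r-2)}$, if $\mathcal A$ is $r$-uniformly convex with constant $\alpha$.*

*In particular, the regret on the Euclidean ball is at most $C\sqrt{T\log N}$ in every dimension.*

The theorem also applies to the context-free model.

**Corollary 3.3.** *On the Euclidean ball, suppose that the $\theta_t$ are i.i.d. with an $s$-sparse mean. Then regret $O(\sqrt{sT\log(3dT)})$ against the best action is attainable, with no sparsity assumption on the noise.*

Carpentier and Munos (2012) obtained order $s\sqrt T$ for a sparse problem of this kind. The $\sqrt{dT}$ lower bound on the ball, applied in dimension $s$, shows that the corollary is tight up to logarithmic factors.

#### 3.1.1 Analysis and proof sketch

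Consider the Euclidean ball with $H=I$. The product $(b^\top U)(U^\top\theta)$ has mean $b^\top\theta$ and second moment at most $3\|b\|^2$, whatever the dimension. Probes occur with probability of order $g$, so the average variance is of order $\sum_jw_j\|b_j\|^2/g$. Curvature gives $\sum_jw_j\|b_j\|^2\le1-\|\bar a\|^2\le2g$. Thus disagreement among the experts pushes their average into the interior, and the resulting slack pays for the probes.

On a general body the experts may disagree along a flat part of the boundary. Following them handles such directions at one unit of variance each. The matrix $M$ combines the two sources of information.

### 3.2 S-PEW

S-PEW uses stable probes. Suppose that the dual space embeds into $L_q$ with distortion $D$, and let $U$ be the associated stable vector. For $b\in\mathbb R^d$, let $b^\sharp$ maximize $b^\top\theta$ subject to $\mathbb E|U^\top\theta|\le1$. After a probe, set
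$$\xi_j=\frac4g\,(b_j^\top b_j^\sharp)\operatorname{sign}(U^\top b_j^\sharp)\;U^\top\theta_t ,$$
and otherwise set $\xi_j=0$. The bonus is $v_j=C_qg^{1-q}(\eta D\|b_j\|)^q$.

**Theorem 3.4.** *Let $q\in(1,2)$ and $1/p+1/q=1$. With suitable $\eta$ and $\gamma$, the adversarial regret of S-PEW is at most $C_qD^q\,Tn^{-1/(p+1)}$. On the $\ell_p$ ball it is at most $C_pT^{1-1/p}\log^{1/p}N$.*

#### 3.2.1 Analysis and proof sketch

On the $\ell_p$ ball, $U$ has independent $q$-stable coordinates. The estimate is unbiased. Its variance is infinite, but its tail is controlled by $\|b_j\|_p\|\theta_t\|_q$ with no dimension factor. After clipping, both the bias and the second moment are of order $g^{1-q}(\eta\|b_j\|_p)^q$. Curvature bounds the average of $\|b_j\|_p^q$ by a multiple of $g^{q-1}$, so the powers of $g$ cancel again.

## 4 Lower Bounds

Theorem 4.1, Corollary 4.2 and Theorem 4.3 assume that $N\ge Cd^8\log^2(dT)$. Some condition on $N$ is needed, because treating the experts as arms gives regret $O(\sqrt{NT\log N})$. Complete proofs are in Appendix C.

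**Theorem 4.1.** *For every norm ball, $\mathcal R^{\rm par}\ge c\sqrt{T\log N}$. If $n\ge Cd^5\log(2d)$, then*
$$\frac{c}{\log^5n}\,T\rho(\mathcal A,n)\ \le\ \mathcal R^{\rm par}\ \le\ \mathcal R^{\rm adv}\ \le\ CT\rho(\mathcal A,n).$$

Combining this with Lemma A.1 and Theorem 3.2(c) gives the following.

**Corollary 4.2.** *If $n\ge Cd^5\log(2d)$, every norm ball has $\mathcal R^{\rm par}=\widetilde\Omega(d_{\rm BM}\sqrt{T\log N})$. This is tight for $2$-uniformly convex balls with a fixed constant.*

For $\ell_p$ balls no condition on the horizon is needed. Define
$$\rho_p=\begin{cases}\min\big\{1,\ (d^{2/p-1}/n)^{1/2}\big\},&1\le p\le2,\\[2pt] \min\big\{n^{-1/p},\ (d^{1-2/p}/n)^{p/(3p-2)},\ (d/n)^{1/2}\big\},&2<p<\infty.\end{cases}$$

**Theorem 4.3.** *On the $\ell_p$ ball with $1\le p<\infty$,*
$$\frac{c_p}{\log^3(dn)}\,T\rho_p\ \le\ \mathcal R^{\rm par}\ \le\ \mathcal R^{\rm adv}\ \le\ C_pT\rho_p .$$

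**Remark.** The horizon condition in Theorem 4.1 cannot be dropped. For $p>2$ and $d^{1-2/p}\ge n$, Lemma A.1 gives $\rho(\mathcal A,n)\ge c$, while S-PEW has regret $O(Tn^{-1/p})$.

The last theorem shows that S-PEW covers every case in which the dimension can be removed.

**Theorem 4.4.** *For a family $\mathfrak A$ of norm balls of arbitrary finite dimensions, the following are equivalent.*

*(a) For every $\varepsilon>0$ there is $n_0$ such that $\mathcal R^{\rm par}(\mathcal A,T,N)\le\varepsilon T$ for all $\mathcal A\in\mathfrak A$, all $N$ and all $T\ge n_0\log N$.*

*(b) There are $K,\beta>0$ such that $\mathcal R^{\rm adv}(\mathcal A,T,N)\le KT^{1-\beta}\log^\beta N$ for all $\mathcal A\in\mathfrak A$, $T$ and $N$.*

*(c) There are $q\in(1,2)$ and $D<\infty$ such that the dual space of every $\mathcal A\in\mathfrak A$ embeds into $L_q$ with distortion $D$.*

All the lower bounds start from a one-round problem in which every action is either costly or uninformative. In each round we give every model an independent copy of this problem. The learner must then gather order $\log N$ units of information before the models become useful (Lemma C.1). The usual product construction, as in Agarwal et al. (2012), loses the logarithm of the size of the one-round problem. Theorem 4.4 cannot afford that loss.

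The main difficulty is to construct the noise. A Gaussian with the required covariance may lie far outside $\mathcal B$, and discrete noise can be decoded from the digits of the reward (Shamir, 2015). We multiply a random vector of $\mathcal B$ by a continuous random scalar, so that one observation distinguishes only logarithmically many scales. A Fourier cancellation ensures that nearly optimal actions learn nothing beyond their mean reward (Lemma C.2). For Theorem 4.1, the signals and the noise come from the optimality conditions of the game that defines $\Gamma$. For Theorem 4.4, the failure to embed yields small stable noise that hides large signals in every projection.

## 5 Discussion

Under parameter noise, the cost of bandit feedback depends on the inscribed ellipsoids of the action set and on the spread of its nearly optimal actions. At long horizons $\Gamma$ determines this cost for every norm. At short horizons heavy-tailed probes can do better, and embeddability into $L_q$ decides whether the dimension can be removed entirely.

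Several questions remain. We have no formula for general norms at short horizons, and the exponent in $d^5$ is probably not optimal. Our lower bounds concern the worst class of $N$ models, so they do not give the context-free regret of every ball. The algorithms enumerate the models, and oracle-efficient versions would be useful. It would also be interesting to combine our bounds with the variance dependence of Ezer et al. (2026).

## A Regret Bound Proof for G-PEW

### A.1 Notations

Write $\Psi(H,V)=\log\det(H+V)-\log\det H$. If $\lambda_i$ are the eigenvalues of $H^{-1}V$, then
$$\operatorname{tr}\big((H+V)^{-1}V\big)=\sum_i\frac{\lambda_i}{1+\lambda_i}\ \le\ \Psi(H,V)\ \le\ \big(1+\log(1+\lambda_{\max})\big)\sum_i\frac{\lambda_i}{1+\lambda_i}.\tag{1}$$
If $V$ maximizes $\Psi(H,\cdot)$ over $\mathcal V_{\phi,\gamma}$, first-order optimality gives
$$a^\top(H+V)^{-1}a\le(\gamma+\delta(a))\operatorname{tr}\big((H+V)^{-1}V\big)\qquad\text{for all }a\in\mathcal A.\tag{2}$$
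By averaging, equality holds at every action that has positive weight in a representation of $V$.

### A.2 Proof

**Lemma A.1.** $d_{\rm BM}^2/6\le\Gamma(\gamma)\le d\log(1+1/\gamma)$.

*Proof.* By John's theorem, some $H_0\in\mathcal H$ satisfies $a^\top H_0^{-1}a\le d$ on $\mathcal A$. Then $\operatorname{tr}(H_0^{-1}V)\le d/\gamma$ on $\mathcal V_{\phi,\gamma}$, and AM-GM gives the upper bound.

Since $\Gamma$ is nonincreasing, it suffices to prove the lower bound for $\gamma=1$. Fix $\phi$ and $H$, let $V$ be a maximizer, and put $H'=(H+V)/2$. We have $\theta^\top V\theta\le1$ on $\mathcal B$, so $H'\in\mathcal H$. By (1) and (2), $a^\top H'^{-1}a\le6\Psi(H,V)$ on $\mathcal A$. ∎

**Lemma A.2.** *If $\mathcal A$ is $r$-uniformly convex with constant $\alpha$, then $\sum_jw_j\|b_j\|^r\le g/\alpha$.*

*Proof.* Let $a,a'$ be independent recommendations drawn from $w$. Two applications of Jensen's inequality give
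$$\alpha\,\mathbb E\|a-\bar a\|^r\le\alpha\,\mathbb E\|a-a'\|^r\le1-\mathbb E\|(a+a')/2\|\le1-\|\bar a\|.\qquad∎$$

*Proof of Lemma 3.1.* The compensating action is feasible because $(2-\gamma)\|\bar a\|\le1-\gamma+\|\bar a\|=2-g$. Probes have mean zero, so $\mathbb E_ta_t=(1-\gamma/4)\bar a$. It therefore suffices to bound the regret of $\bar a$ and add $\gamma T/4$.

Let $v_j'=\min\{v_j,3\}$ and $z_j=\operatorname{clip}(\eta\xi_j)+v_j'$. Both $|z-\operatorname{clip}(z)|$ and $\operatorname{clip}(z)^2$ are at most $\psi(z)$. Since also $|\eta b_j^\top\theta_t|\le2$ and $|\operatorname{clip}|\le1$, we get
$$|\mathbb E_t\operatorname{clip}(\eta\xi_j)-\eta b_j^\top\theta_t|\le v_j',\qquad \mathbb E_t\operatorname{clip}(\eta\xi_j)^2\le v_j'.$$
Hence
$$\eta b_j^\top\theta_t\le\mathbb E_tz_j\le\eta b_j^\top\theta_t+2v_j,\qquad\mathbb E_tz_j^2\le8v_j .$$
For $z\le4$ we have $e^z\le1+z+4z^2$. Since $\sum_jw_jb_j=0$, it follows that $\mathbb E_t\log\sum_jw_je^{z_j}\le34\bar v$. Restoring the time index, the weights telescope to give, for every $j$,
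$$\sum_tz_{t,j}\le\log N+\sum_t\log\sum_iw_{t,i}e^{z_{t,i}}.$$
Taking expectations yields $\eta\,\mathbb E\sum_tb_{t,j}^\top\theta_t\le\log N+34T\bar v$. ∎

*Proof of Theorem 3.2.* The estimates are unbiased, since $\mathbb E_t\xi_j=b_j^\top M^{-1}(S+gH)\theta_t$. Put $u=M^{-1}b_j$. The Gaussian fourth moment formula gives
$$\mathbb E(u^\top U)^2(U^\top\theta_t)^2\le3(u^\top Hu)(\theta_t^\top H\theta_t)\le3u^\top Hu.$$
Therefore
$$\mathbb E_t\xi_j^2\le2u^\top Su+12g\,u^\top Hu\le12\,b_j^\top M^{-1}b_j,$$
and the bonuses are valid. Suppose that $\inf_HQ(H)\le\bar Q$ in every round, where $\bar Q\ge1/6$. Lemma 3.1 with $\bar v=24\eta^2\bar Q$ and $\eta=(3n\bar Q)^{-1/2}\le1$ bounds the regret by
$$CT\Big(\gamma+\sqrt{\bar Q/n}\Big).\tag{3}$$

(a) Choose $\phi$ with $\|\phi\|_*=1$ and $\bar a^\top\phi=\|\bar a\|$. Then $\sum_jw_j(\gamma+\delta(a_{t,j}))=g$, so $S/g\in\mathcal V_{\phi,\gamma}$. Since $\sum_jw_jb_jb_j^\top\preceq S$, (1) gives
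$$Q(H)\le\operatorname{tr}\big((S+gH)^{-1}S\big)\le\Psi(H,S/g).$$
Thus we may take $\bar Q=\Gamma(\gamma)$ and optimize over $\gamma$.

(b) The same trace is at most $d$. Take $\bar Q=d$ and $\gamma=1/n$.

(c) Take $H$ attaining $d_{\rm BM}$. By Jensen's inequality, Lemma A.2 and $g\ge\gamma$,
$$Q(H)\le\frac{d_{\rm BM}^2}{g}\sum_jw_j\|b_j\|^2\le C_{r,\alpha}\,d_{\rm BM}^2\,\gamma^{2/r-1}.$$
Use (3) with $\gamma=(d_{\rm BM}^2/n)^{r/(3r-2)}$. If this exceeds one, the trivial bound $2T$ suffices. ∎

*Proof of Corollary 3.3.* Some optimal action is an $s$-sparse unit vector. These vectors have a $1/T$-net of size at most $(3dT)^s$. Apply Theorem 3.2 with the points of the net as constant experts. The discretization costs at most one, and the claim is trivial if $n<2$. ∎

## B Regret Bound Proof for S-PEW

*Proof of Theorem 3.4.* The function $F(\theta)=\mathbb E|U^\top\theta|=\mathbb E|Z_q|\cdot\|J\theta\|_{L_q}$ is a norm. For $\theta\ne0$ the variable $U^\top\theta$ has no atoms, so dominated convergence gives $\nabla F(\theta)=\mathbb E[U\operatorname{sign}(U^\top\theta)]$.

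Let $b\neq0$. Optimality of $b^\sharp$ makes $b$ a multiple of $\nabla F(b^\sharp)$, and $\nabla F(b^\sharp)^\top b^\sharp=F(b^\sharp)=1$. Hence
$$b=(b^\top b^\sharp)\,\mathbb E[U\operatorname{sign}(U^\top b^\sharp)],\qquad 0\le b^\top b^\sharp\le\|b\|\,\|b^\sharp\|_*\le C_qD\|b\|.$$
The identity shows that $\xi_j$ is unbiased. Next, for every $s>0$, the stable tail bound gives
$$\mathbb E\psi(sZ_q)\le C_qs^q\Big(\int_0^12z^{1-q}\,dz+\int_1^\infty z^{-q}\,dz\Big)\le C_qs^q .$$
Since $\|J\theta_t\|_{L_q}\le1$ and a probe has probability $g/4$, we obtain $\mathbb E_t\psi(\eta\xi_j)\le C_qg^{1-q}(\eta D\|b_j\|)^q$. So the bonuses are valid.

In general $\|b_j\|\le2$ and $g\ge\gamma$. Lemma 3.1 then bounds the regret by
$$T\Big(\gamma+\frac1{n\eta}+C_qD^q(\eta/\gamma)^{q-1}\Big).$$
Take $\gamma=n^{-1/(p+1)}$ and $\eta=\gamma^p$. The first claim follows because $(p-1)(q-1)=1$.

On the $\ell_p$ ball we have $D=1$. Lemma A.2 gives $\sum_jw_j\|b_j\|^q\le C_pg^{q/p}=C_pg^{q-1}$, so we may take $\bar v=C_p\eta^q$. The choice $\eta=n^{-1/q}$ and $\gamma=n^{-1/p}$ gives the second claim. ∎

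## C Lower Bounds

A *family* consists of a random index $y$ with a finitely supported law $\pi$, together with distributions $\nu_y$ on $\mathcal B$ with means $\mu_y$. For $\theta\sim\nu_y$ define
$$\Delta(a)=\mathbb E\big[\|\mu_y\|_*-a^\top\mu_y\big],\qquad I(a)=I(y;a^\top\theta).$$
We use two standard facts about mutual information. First, it is at most the average KL or $\chi^2$ divergence of the conditional laws from any fixed law. Second, for any variable $X$ and event $E$, bounding the entropy of $\mathbf 1_E$ gives
$$I(y;X\mathbf 1_E)\le I(y;X)+2\sqrt{\mathbb P(E^c)}.\tag{4}$$

### C.1 From one round to $N$ models

**Lemma C.1.** *Suppose that a family satisfies $\pi(y)\ge1/m$ on its support, and that $\Delta(a)\ge\Delta_0>0$ and $I(a)\le\kappa\Delta(a)$ for all $a\in\mathcal A$. If $N\ge\max\{e^{16},\,64m^4\log^2(2mT)\}$, then*
$$\mathcal R^{\rm par}\ge\frac T4\min\Big\{\Delta_0,\frac1{20\kappa n}\Big\}.$$

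*Proof.* The context is $x_t=(y_{t,1},\dots,y_{t,N})\sim\pi^{\otimes N}$, and $f_j(x_t)=\mu_{y_{t,j}}$. Under $\mathbb P_j$, draw $\theta_t\sim\nu_{y_{t,j}}$. Under an auxiliary law $\mathbb P_0$, draw $\theta_t$ from $\sum_y\pi(y)\nu_y$ independently of $x_t$. Fix a learner.

Let $P_{y,a}$ be the law of $a^\top\theta$ under $\nu_y$, and let $P_a=\sum_y\pi(y)P_{y,a}$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ on the first $t$ observed rounds is
$$L_{t,j}=\prod_{s\le t}\frac{dP_{y_{s,j},a_s}}{dP_{a_s}}(X_s).$$
It is unchanged when $x_{t+1}$ and $a_{t+1}$ are revealed. Let $A_{t,j}$ be the indicator that $L_{s,j}\le N^{1/4}$ for all $s<t$.

*Step 1: decoupling.* Let $F(y,a)\ge0$ be bounded, and let $\bar F(a)=\sum_y\pi(y)F(y,a)$. Let $\alpha_t\in[0,1]$ be functions of $a_1,\dots,a_t$ such that $\sum_t\alpha_t\bar F(a_t)\le b$ always. We claim that
$$\Big|\frac1N\sum_j\mathbb E_j\sum_t\alpha_tA_{t,j}\big(F(y_{t,j},a_t)-\bar F(a_t)\big)\Big|\le\frac b4.\tag{5}$$
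By a change of measure, the expression inside the absolute value equals $\mathbb E_0\sum_t\alpha_t\sum_y\zeta_{t,y}F(y,a_t)$, where
$$\zeta_{t,y}=\frac1N\sum_jL_{t-1,j}A_{t,j}\big(\mathbf 1\{y_{t,j}=y\}-\pi(y)\big).$$
Given the first $t-1$ rounds, $\zeta_{t,y}$ is a sum of $N$ independent centered variables, each with range at most $N^{-3/4}$. There are at most $mT$ pairs $(t,y)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
$$\mathbb E_0\max_{t,y}|\zeta_{t,y}|\le N^{-1/4}\sqrt{\log(2mT)/2}\le\frac1{4m}.$$
Since $\sum_yF(y,a)\le m\bar F(a)$, the claim follows.

*Step 2: the likelihood ratio stays small.* Let $R=\min\{\Delta_0T,\log N/(20\kappa)\}$. Let $\tau\le T$ be the first round with $\sum_{t\le\tau}\Delta(a_t)\ge R$, and put
$$Y_j=\sum_t\mathbf 1\{t<\tau\}A_{t,j}\log(L_{t,j}/L_{t-1,j}).$$
The coefficient of the $t$-th term is known before $X_t$ is observed. Apply (5) with $F(y,a)=\mathrm{KL}(P_{y,a}\|P_a)\le\log m$, $\ \alpha_t=\mathbf 1\{t<\tau\}$ and $b=\kappa R$. Here $\bar F=I$, so $N^{-1}\sum_j\mathbb E_jY_j\le5\kappa R/4$.

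Under $\mathbb P_j$, each factor of $e^{-Y_j}$ has conditional mean at most one. Thus $\mathbb E_je^{-Y_j}\le1$, and the negative part of $Y_j$ has mean at most one. If $A_{\tau,j}=0$, then $Y_j>\frac14\log N$. Markov's inequality now gives
$$\frac1N\sum_j\mathbb P_j(A_{\tau,j}=0)\le\frac{5\kappa R+4}{\log N}\le\frac12 .$$

*Step 3: regret.* Set $\alpha_t=1$ for $t<\tau$ and $\alpha_t=0$ for $t>\tau$. Choose $\alpha_\tau\in[0,1]$ so that $\sum_t\alpha_t\Delta(a_t)=R$. Take $F(y,a)=\|\mu_y\|_*-a^\top\mu_y\ge0$, so that the regret under $\mathbb P_j$ is $\mathbb E_j\sum_tF(y_{t,j},a_t)$. By (5), its average over $j$ is at least
$$\frac1N\sum_j\mathbb E_j\sum_t\alpha_tA_{t,j}\Delta(a_t)-\frac R4\ \ge\ \frac RN\sum_j\mathbb P_j(A_{\tau,j}=1)-\frac R4\ \ge\ \frac R4 .\qquad∎$$

### C.2 Constructing bounded noise

**Lemma C.2.** *Let $v$ be a finitely supported random vector in $\mathcal B$, independent of $y$, whose values lie in a subspace of dimension $k$. Let $h(y,v)\in[-1,1]$ satisfy $\mathbb E_yh(y,v)=0$ for every $v$, and*
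$$\mathbb E_y\big(\mathbb E_v[h(y,v)F(v)]\big)^2\le\lambda\,\mathbb E_vF(v)^2\qquad\text{for all real functions }F.\tag{6}$$
*Put $u_y=\mathbb E_v[h(y,v)v]$. For any $\phi\in\mathcal B$, $\beta\in[0,1]$ and $\varepsilon\in(0,1/2]$, there is a family with means $\mu_y=(\beta\phi+u_y)/\Lambda$, where $1\le\Lambda\le C\log^2(1/\varepsilon)$, such that:*

*(i) $I(a)\le C\lambda\log(2k)+\varepsilon$ for every $a\in\mathcal A$;*

*(ii) $I(a)\le C\,\mathbb E(a^\top u_y)^2+\varepsilon$ for every $a\in\mathcal A$ with $a^\top\phi\ge1/2$.*

*There is also a family with $\mu_y=u_y/4$ that satisfies (i) with $\varepsilon=0$.*

*Proof. Construction.* With $\operatorname{sinc}x=(\sin x)/x$, let
$$\chi(x)=\frac{\sin(3x/2)}{\pi x}\prod_{i\ge1}\operatorname{sinc}\Big(\frac{x}{4i^2}\Big).$$
Its Fourier transform is $\mathbf 1_{[-3/2,3/2]}$ convolved with a probability measure on $[-1/2,1/2]$. Hence $\hat\chi=1$ on $[-1,1]$, and $\hat\chi=0$ outside $[-2,2]$. Each factor with $i\le\sqrt{|x|/8}$ has absolute value at most $1/2$. Together with the product rule, this gives $|\chi(x)|+|\chi'(x)|\le Ce^{-c\sqrt{|x|}}$.

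Let $K=\int|\chi'|$ and $f=|\chi'|/K$. Given $(y,v)$, draw a scalar $G$ with density $f-h(y,v)\chi'/K$. Its mean is $h(y,v)/K$. Since $\chi'$ is odd, the law of $|G|$ does not depend on $(y,v)$. Independently, draw:

- a fair bit $B\in\{0,1\}$;
- a scalar $G_0$ with density $f_0(x)\propto\chi(x/8)^2$;
- a vector $W=k^{-1}\sum_{i=1}^kG_iz_i$, where the $G_i$ are independent and uniform on $[-1,1]$.

Here $(z_i)$ is an Auerbach basis of the subspace. That is, $\|z_i\|_*=1$, and every vector of $\mathcal B$ in the subspace has coefficients in $[-1,1]$. Note that $\hat f_0$ is supported on $[-1/2,1/2]$, and that $\int f_0'^2/f_0=C\int\chi'^2<\infty$.

Let $E=\{|G|\le L,\ |G_0|\le L\}$, with $L=C\log^2(1/\varepsilon)$ large enough that $\mathbb P(E^c)\le\varepsilon^2/4$. We have $\mathbb E[BG\mathbf 1_E\mid y,v]=\alpha h(y,v)$, where $\alpha$ depends only on $L$ and tends to $1/(2K)$ as $L\to\infty$. By enlarging $C$ we may assume that $\alpha\ge1/(4K)$. Define
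$$\theta=\frac{\alpha\beta\phi+(G_0\phi+BGv+W)\mathbf 1_E}{\alpha+2L+1}\in\mathcal B .$$
Its mean given $y$ is as claimed, with $\Lambda=(\alpha+2L+1)/\alpha$. By (4), it remains to bound the information in $a^\top(G_0\phi+BGv+W)$. Removing an independent summand can only increase this information.

*Proof of (i).* If $a$ vanishes on the subspace, the information is zero. Otherwise rescale $a$ so that $\max_i|a^\top z_i|=k$, which gives $|a^\top v|\le k^2$. Reveal $B$. Remove $G_0$ and all summands of $W$ except a maximizing one. It then suffices to consider $G\,a^\top v+G'$, with $G'$ uniform on $[-1,1]$.

Given $(y,v)$, this variable has density $p_v+h(y,v)e_v$, where $p_v$ is its density when $h=0$ and $|e_v|\le p_v$. Its unconditional density is $\bar p=\mathbb E_vp_v$. By (6), the average $\chi^2$ divergence from $\bar p$ is at most
$$\lambda\int\frac{\mathbb E_vp_v^2}{\bar p}\le\lambda\int\max_vp_v .$$
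We have $p_v\le1/2$ everywhere. Since $f(t)\le C\min\{|t|^{-1},t^{-2}\}$, we also have $p_v(x)\le C\min\{|x|^{-1},k^2x^{-2}\}$ for $|x|\ge2$. The last integral is therefore at most $C\log(2k)$.

*Proof of (ii).* Remove $W$ and divide by $a^\top\phi$. This leaves $G_0+BGs$, where $s=a^\top v/a^\top\phi\in[-2,2]$. In its density given $(y,v)$, the coefficient of $h(y,v)$ is
$$-\frac1{2K}\int f_0(x-st)\chi'(t)\,dt=-\frac s{2K}\int f_0'(x-st)\chi(t)\,dt=-\frac s{2K}f_0'(x).$$
The first equality is integration by parts. The second holds because $\hat\chi(s\omega)=1$ on the support of $\hat f_0$.

Averaging over $v$, the density given $y$ differs from the unconditional density by exactly $-\frac{a^\top u_y}{2K\,a^\top\phi}f_0'$. The unconditional density is at least $f_0/2$, because of the event $B=0$. So the average $\chi^2$ divergence is at most $C\,\mathbb E(a^\top u_y)^2\int f_0'^2/f_0$.

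For the last statement, give $G$ the density $(1+h(y,v)\operatorname{sign}t)/2$ on $[-1,1]$, and set $\theta=(Gv+W)/2$. The proof of (i) applies, and no truncation is needed. ∎

### C.3 Proof of Theorem 4.1

Fix a dual unit vector $\phi$ and let $y$ be a uniform sign. Let $\theta\in\{\pm\phi\}$ have mean $y\phi/\sqrt n$. Then $\Delta(a)=n^{-1/2}$ and $I(a)\le1/n$, so Lemma C.1 gives $\mathcal R^{\rm par}\ge cT/\sqrt n$. This is the first claim. The upper bound in the second claim is Theorem 3.2(a), and we turn to the lower bound.

Let $\ell=\log n$ and $\gamma=\rho(\mathcal A,n)/2$. Lemma A.1 gives $\gamma\le C\sqrt{d\ell/n}$, so the horizon condition ensures that $\gamma\le1/(100d^2)$. The definition of $\rho$ gives $\Gamma(\gamma)\ge n\gamma^2$. If $n\gamma^2\le C\ell^2$, the first claim already suffices. We may therefore assume that $n\gamma^2\ge C\ell^2$ for a large constant $C$. In particular, $\gamma\ge n^{-1/2}$.

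*Step 1: a saddle point.* Choose $\phi$ attaining at least half of the supremum in $\Gamma(\gamma)$. Let $\overline{\mathcal H}$ be the closure of $\mathcal H$, and let $H_0$ be as in Lemma A.1. Restrict $H$ to the compact convex set $(H_0+\overline{\mathcal H})/2\subseteq\mathcal H$.

The function $\Psi$ is concave in $V$ and convex in $H$ (Diggavi and Cover, 2001). Indeed, its second derivative in $H$ along a symmetric direction $E$ is $\operatorname{tr}[(H^{-1}E)^2]-\operatorname{tr}[((H+V)^{-1}E)^2]\ge0$. Hence it has a saddle point $(H,V)$, whose value is at least $n\gamma^2/2$.

Put $M=H+V$ and $d_e=\operatorname{tr}(M^{-1}V)$. Since $H\succeq H_0/2$, the eigenvalues of $H^{-1}V$ are at most $2d/\gamma$. By (1) and (2),
$$d_e\ge cn\gamma^2/\ell,\qquad a^\top M^{-1}a\le d_e(\gamma+\delta(a))\quad\text{for all }a\in\mathcal A.\tag{7}$$

*Step 2: the noise.* Let $P=H^{-1}-M^{-1}\succeq0$, so that $\operatorname{tr}(PH)=d_e$. The gradient of $\Psi$ in $H$ is $-P$. Optimality of $H$ therefore gives $\operatorname{tr}(PH')\le2d_e$ for all $H'\in\overline{\mathcal H}$.

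It follows that $P\preceq2d_e\Sigma_1$ for some $\Sigma_1$ in $\mathcal C=\operatorname{conv}\{vv^\top:v\in\mathcal B\}$. Otherwise, a symmetric matrix $H'$ would strictly separate $P/(2d_e)$ from the closed convex set $\{\Sigma-E:\Sigma\in\mathcal C,\ E\succeq0\}$. Such an $H'$ must be positive semidefinite. Scaled so that $\max_{v\in\mathcal B}v^\top H'v=1$, it would lie in $\overline{\mathcal H}$ and satisfy $\operatorname{tr}(PH')>2d_e$.

Average $\Sigma_1$ with a Kiefer–Wolfowitz design. This gives a finitely supported random vector $v\in\mathcal B$ whose second moment $\Sigma$ satisfies $P\preceq4d_e\Sigma$ and $\theta^\top\Sigma^{-1}\theta\le2d$ on $\mathcal B$. Diagonalizing $H$ and $V$ simultaneously shows that $M^{-1}VM^{-1}\preceq P$. Consequently,
$$M^{-1}VM^{-1}\preceq4d_e\Sigma,\qquad M^{-1}VM^{-1}\preceq M^{-1}.\tag{8}$$

*Step 3: the signals.* By Carathéodory's theorem, $V$ has a representation using at most $2d^2$ actions. Discard those of weight below $1/(4d^2)$. Group the rest dyadically by the value of $\gamma+\delta(a)\in[\gamma,3]$. For some $s\ge\gamma$, the group with $\gamma+\delta(a)\in[s,2s)$ has total weight $\omega\ge c/\ell$.

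Let $y$ be an action drawn from this group in proportion to its weight, and let $\bar y=\mathbb Ey$. Every value of $y$ has probability at least $1/(4d^2)$. By construction and by the equality case of (2),
$$\mathbb E\,yy^\top\preceq(2s/\omega)V,\qquad d_es\le y^\top M^{-1}y\le2d_es .$$
The first relation implies $\bar y^\top M^{-1}\bar y\le2s/\omega$. This is at most $d_es/2$, by (7) and $n\gamma^2\ge C\ell^2$. Define
$$u_y=\frac{\gamma}{d_es}M^{-1}(y-\bar y),\qquad\beta=\frac\gamma{8s},\qquad\lambda=\frac{8\gamma^2}{\omega d_es}\le\frac{C\ell^2}{ns}.$$
Then $\mathbb Eu_y=0$ and $\mathbb E\,y^\top u_y\ge\gamma/2$. Also $\mathbb E\,u_yu_y^\top\preceq\frac{\lambda}{4d_e}M^{-1}VM^{-1}$, so (7) and (8) give
$$\mathbb E\,u_yu_y^\top\preceq\lambda\Sigma,\qquad\mathbb E(a^\top u_y)^2\le\lambda(\gamma+\delta(a)).\tag{9}$$

*Step 4: the family.* Set $h(y,v)=u_y^\top\Sigma^{-1}v$, so that $\mathbb E_yh=0$ and $\mathbb E_v[hv]=u_y$. For a function $F$, put $z=\mathbb E[vF(v)]$. By (9) and Bessel's inequality, the left side of (6) is at most $\lambda z^\top\Sigma^{-1}z\le\lambda\mathbb EF^2$. Cauchy–Schwarz in the inner product given by $M^{-1}$ yields
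$$\|u_y\|_*\le\frac{\gamma}{d_es}\sqrt{3d_e}\cdot2\sqrt{2d_es}\le5\sqrt\gamma.$$
Hence $|h|\le2d\|u_y\|_*\le10d\sqrt\gamma\le1$.

Apply Lemma C.2 with $k=d$ and $\varepsilon=1/n$. Since $y\in\mathcal A$,
$$\mathbb E\|\beta\phi+u_y\|_*\ge\mathbb E\,y^\top(\beta\phi+u_y)\ge\beta(1-2s)+\gamma/2=\beta+\gamma/4 .$$
Therefore $\Lambda\Delta(a)\ge\gamma/4+\beta\delta(a)=\beta(2s+\delta(a))$.

Use part (i) of the lemma when $\delta(a)>1/2$, and part (ii) together with (9) otherwise. In both cases
$$I(a)\le\frac{C\ell^3}{ns}\big(s+\delta(a)\big)\le\frac{C\ell^5}{n\gamma}\,\Delta(a).$$
Lemma C.1 with $m=4d^2$ and $\Delta_0=\gamma/(4\Lambda)$ gives $\mathcal R^{\rm par}\ge cT\gamma/\ell^5$. ∎

### C.4 Proof of Theorem 4.3

The upper bounds follow from Theorem 3.2(b) and (c), Theorem 3.4, and the trivial bound $2T$. For the lower bounds, let $1/p+1/q=1$. The case $d=1$ follows from the first claim of Theorem 4.1, so assume $d\ge2$.

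*The case $p\le2$.* Let $y$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, and let $G$ be a standard Gaussian vector. Put $\tilde\theta=\rho_py+d^{-1/q}G$. For $a\ne0$, the Gaussian KL formula gives
$$I(y;a^\top\tilde\theta)\le\frac{\rho_p^2\|a\|_2^2/d}{2d^{-2/q}\|a\|_2^2}\le\frac1{2n}.$$
Let $E=\{\|G\|_\infty\le L\}$ with $L=C\sqrt{\log(dn)}$, and set $\theta=\tilde\theta\mathbf 1_E/(1+L)\in\mathcal B$. By (4), $I(a)\le1/n$. By symmetry, $\Delta(a)=\mathbb P(E)\rho_p/(1+L)$. Lemma C.1 with $m=2d$ gives the claim.

*The case $p>2$.* Let $\gamma=\rho_p$ and
$$k=\min\{d-1,\lfloor\gamma^{1-p}\rfloor\}\ge\tfrac12\min\{d,\gamma^{1-p}\}.$$
Each of $\gamma^p$, $\gamma^{3-2/p}d^{2/p-1}$ and $\gamma^2/d$ is at most $1/n$. Consequently,
$$\max\big\{\gamma/k,\ \gamma(\gamma/k)^{1-2/p}\big\}\le2/(n\gamma).\tag{10}$$

Take a Hadamard matrix whose order lies in $[k,2k)$. Let $y\in\{\pm1\}^k$ consist of the first $k$ entries of a uniformly random row, multiplied by a random sign. Then $\mathbb Ey=0$ and $\mathbb E\,yy^\top$ is the identity, and we may take $m=4k$.

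Let $v$ be uniform on $e_1,\dots,e_k$, and put $h(y,e_i)=\gamma^{1/q}k^{1/p}y_i$. The choice of $k$ ensures that $|h|\le1$. Condition (6) holds with $\lambda=\gamma(\gamma/k)^{1-2/p}$, and $\|u_y\|_q^q=\gamma$.

Apply Lemma C.2 with $\phi=e_d$, $\beta=1$ and $\varepsilon=1/n$. Then
$$\Lambda\Delta(a)=(1+\gamma)^{1/q}-1+\delta(a)\ge c(\gamma+\delta(a)).$$
If $\delta(a)\le1/2$, then $\sum_{i\le k}|a_i|^p\le1-a_d^p\le p\,\delta(a)$. Hölder's inequality gives
$$\mathbb E(a^\top u_y)^2\le\frac{\gamma^{2/q}(p\,\delta(a))^{2/p}}k\le C_p\frac\gamma k\big(\gamma+\delta(a)\big).$$
Use part (ii) of the lemma for these actions and part (i) for the others. By (10), every action satisfies
$$I(a)\le\frac{C_p\log(2d)}{n\gamma}\big(\gamma+\delta(a)\big)\le\frac{C_p\log^3(dn)}{n\gamma}\,\Delta(a).$$
Lemma C.1 with $\Delta_0=c\gamma/\Lambda$ completes the proof. ∎

### C.5 Proof of Theorem 4.4

Theorem 3.4 shows that (c) implies (b), and (b) clearly implies (a). Assume (a). We first record a consequence.

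$(\ast)$ *There is $\iota>0$ such that no $\mathcal A\in\mathfrak A$ has a family with $\mathbb E\mu_y=0$, $\ \mathbb E\|\mu_y\|_*\ge1/8$ and $\sup_aI(a)\le\iota$.*

Indeed, take $n_0\ge2$ from (a) with $\varepsilon=1/40$, and put $\iota=1/(40n_0)$. Given such a family, let $T=\lceil n_0\log N\rceil$. For large $N$, Lemma C.1 applies with $\Delta_0=1/8$, $\ \kappa=8\iota$ and $n\le2n_0$. It gives $\mathcal R^{\rm par}\ge T/32$, contradicting (a).

*Step 1: the dual spaces contain no large copies of $\ell_1$.* Suppose that $v_1,\dots,v_k\in\mathcal B$ satisfy $\|\sum_iy_iv_i\|_*\ge k/2$ for every sign vector $y$. The $v_i$ may be taken distinct and the $2^k$ signed sums at least $k/2$ in norm whenever this holds with strict inequality, by a small perturbation, and we only need that case. Let $y$ be uniform, let $v$ be uniform on the $v_i$, and put $h(y,v_i)=y_i$. Then $\lambda=1/k$. The last statement of Lemma C.2 gives a centered family with $\|\mu_y\|_*\ge1/8$ and $I(a)\le C\log(2k)/k$. By $(\ast)$, we can fix $k$ so large that no dual ball of $\mathfrak A$ contains $k$ vectors whose signed sums all have norm greater than $k/2$.

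*Step 2: the dual spaces have a common stable type.* There is $k'<k$ such that, in every dual space and for uniform signs,
$$\mathbb E\Big\|\sum_{i\le k}y_iv_i\Big\|_*^2\le k'\sum_{i\le k}\|v_i\|_*^2.\tag{11}$$
To see this, normalize $\sum_i\|v_i\|_*^2=k$, so that every signed sum has norm at most $\sum_i\|v_i\|_*\le k$. If the left side could approach $k^2$, then all signed sums would have norm approaching $k$, and all $\|v_i\|_*$ would approach one. After rescaling, this contradicts Step 1.

Inequality (11) passes to the $\ell_2$-sum of all the dual spaces. This Banach space therefore does not contain almost isometric copies of $\ell_1^k$. By Pisier's theorem (Pisier, 1973; Ledoux and Talagrand, 1991, Chapter 9), such a space has stable type $q$ for some $q\in(1,2)$. This means that there is $K<\infty$ such that
$$\mathbb E\Big\|\sum_iZ^{(i)}v_i\Big\|_*\le K\Big(\sum_i\|v_i\|_*^q\Big)^{1/q}\tag{12}$$
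for every finite sequence $(v_i)$, where the $Z^{(i)}$ are independent copies of $Z_q$. The same $q$ and $K$ work for every dual space of $\mathfrak A$.

*Step 3: a certificate of non-embeddability.* This step is the duality argument of Lindenstrauss and Pełczyński (1968). Let $D>1$, and suppose that some dual space does not embed into $L_q$ with distortion $4D$. Let $\mathcal S$ be a finite $1/(4D)$-net of its unit sphere. Consider the convex cone in $\mathbb R^{\mathcal S}$ generated by the functions $\theta\mapsto|a^\top\theta|^q$.

This cone misses the open box $(D^{-q},1)^{\mathcal S}$. Otherwise a seminorm $(\sum_i|a_i^\top\theta|^q)^{1/q}$ would lie in $[1/D,1]$ on $\mathcal S$. It would then lie in $[1/(2D),2]$ on the whole sphere, giving an embedding with distortion $4D$.

Separate the cone from the box by a nonzero signed measure $\sigma=\sigma_+-\sigma_-$ on $\mathcal S$. Then
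$$\int|a^\top\theta|^q\,d\sigma_+\le\int|a^\top\theta|^q\,d\sigma_-\ \text{ for all }a,\qquad\sigma_-(\mathcal S)\le D^{-q}\sigma_+(\mathcal S).$$
These inequalities force both parts to be nonzero. Let $y$ and $z$ be drawn from the normalized measures $\sigma_+$ and $\sigma_-$, and multiply $y$ by an independent random sign. Both are unit vectors, and
$$\mathbb E|a^\top y|^q\le D^{-q}\,\mathbb E|a^\top z|^q\qquad\text{for all }a.\tag{13}$$

*Step 4: hiding the signal.* Suppose that $z$ takes the values $z_i$ with probabilities $\omega_i$. Let $W=\sum_i\omega_i^{1/q}Z^{(i)}z_i$, independently of $y$. By (12), $\mathbb E\|W\|_*\le K$. Moreover, $a^\top W$ is distributed as $s(a)Z_q$, where $s(a)^q=\mathbb E|a^\top z|^q$. Define
$$E=\{\|W\|_*\le\sqrt D\},\qquad\theta=\tfrac12\big(y+W/\sqrt D\big)\mathbf 1_E\in\mathcal B .$$
Then $\mathbb P(E^c)\le K/\sqrt D$, and symmetry of $W$ gives $\mu_y=\mathbb P(E)\,y/2$.

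The log-density of $Z_q$ is Lipschitz, so a shift by $x$ has KL divergence at most $C_q|x|$. If $s(a)>0$, then (13) gives
$$I\big(y;a^\top(y+W/\sqrt D)\big)\le C_q\sqrt D\;\frac{\mathbb E|a^\top y|}{s(a)}\le\frac{C_q}{\sqrt D}.$$
If $s(a)=0$, then $a^\top y=0$ and this information is zero. By (4),
$$\sup_aI(a)\le C_qD^{-1/2}+2\sqrt K\,D^{-1/4}.$$
For $D$ large in terms of $q$, $K$ and $\iota$, this family contradicts $(\ast)$. For such a $D$, every dual space embeds into $L_q$ with distortion $4D$, which is (c). ∎
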